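# Birth of a Neuron: Optimal Memories in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The feed-forward layers of a transformer store facts, and must recall them from a residual stream in which the relevant embeddings are added to many irrelevant ones. We determine, up to logarithmic factors, how large such a memory must be, and we show that gradient descent reaches this size. Suppose that there are $n$ facts, and that the interference has $s$ times the energy of a key. Any learner that sees each fact $B$ times must keep $\Omega(ns(1+s/B))$ bits. A ReLU network with sparse activations attains both ends of this bound once the dimension exceeds roughly $s^2$. One gradient step, with one exposure per fact, builds a key-value memory with $\tilde O(ns^2)$ parameters, even when keys are overlapping sets of tokens. For disjoint keys, constant-step SGD with decay toward the initialization reaches the optimal $\tilde O(ns)$: each fact is captured by an accidental firing of a neuron, and is then gradually cleaned of its context. Feature learning is essential, although the facts are random. In the regime where SGD uses $\tilde O(ns)$ parameters, every model that is linear in a fixed feature map needs $n^{2-o(1)}$.

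## 1 Introduction

Language models keep much of their knowledge in feed-forward layers, whose neurons act as keys paired with values [18]. These layers never see a clean key. Their input is a sum of token embeddings, positional embeddings and outputs of earlier layers, most of which have nothing to do with the fact being recalled.

Bietti et al. [7] proposed to describe the weights of a transformer as associative memories over random embeddings. They showed that the population gradient of a *linear* layer averages out the irrelevant terms of such a sum. They also noted that a linear layer cannot attach arbitrary values to *sets* of tokens, and they described an MLP that can, using one neuron per fact. Two questions were left open: how training could produce such a non-linear memory, and what becomes of the filtering of noise when dimension and data are finite.

We answer both questions in a model where each key is presented together with fresh random embeddings. The mechanism differs from the linear one. A neuron with a negative bias fires rarely, and a large gradient step then writes the current input into its weights. From then on the neuron recognizes this key in new contexts. It also carries a copy of the first context, which wastes capacity. Under weight decay this copy fades, while the logistic loss supplies updates that are just large enough to maintain the key. The freed capacity is then available for further facts.

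Our contributions are as follows.

- We prove that any memory for $n$ facts under interference $s$, learned from $B$ exposures per fact, has $\Omega(ns(1+s/B))$ bits (Theorem 1).
- We prove that linear memories, random features and linearized networks need roughly $n^{\log d/\log(d/s)}$ parameters in dimension $d$, however they are trained (Theorem 2).
- We show that one gradient step builds a non-linear memory for sets of tokens, and matches the first bound at $B=1$ (Theorem 3).
- As our main result, we follow SGD along its whole trajectory and show that it reaches the optimal size $\tilde O(ns)$ from noisy inputs alone (Theorem 4).

**Related work.** The capacity of linear associative memories with clean keys is now known precisely [6, 10, 19]. For MLPs, [17, 26] construct memories whose size is nearly linear in the number of facts. Vural et al. [28] analyze three gradient steps with finite dimension and data. In their model the first MLP layer is frozen, and attention removes the distractors.

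Two-layer networks can also memorize clean random points with nearly as few parameters as points, through the tangent kernel or a single gradient step [9, 13, 24]. Theorem 2 shows that the kernel approach loses this efficiency under interference. Hand-designed circuits that compute in superposition [14] are studied in [1, 20]. Kernels are known to be weaker than trained networks on mixtures of a few Gaussians [27], whereas we allow many more components than dimensions or neurons.

Sparse and dense non-linear memories go back to [22, 23]. One-shot writing into randomly selected neurons appears in models of hippocampal plasticity [29], and the removal of noise from thresholded neurons is studied in [3] for adversarial training. The dependence of capacity on the number of exposures was measured in language models by [4].

Several proof ideas are borrowed. Theorem 1 adapts the use of strong data processing in [15], which builds on [8]. Theorem 2 combines a dimension argument in the style of [21] with a reweighting idea from [11]. Theorem 3 uses the symmetric initialization and weight decay of [12].

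## 2 Background

**Linear memories.** Embeddings $u_i\sim\mathcal N(0,I_d/d)$ are nearly orthonormal. A matrix $W=\sum_i v_iu_i^\top$ therefore maps $u_i$ close to $v_i$, and gradient descent produces matrices of this form [7]. Since $W(u_i+u_j)=Wu_i+Wu_j$, the value of a set is forced by the values of its elements.

**Non-linear memories.** We study the MLP

$$
h(x)=A\sum_{j=1}^m a_j\big(\langle w_j,x\rangle-1\big)_+,\qquad a_j=(-1)^j,\tag{1}
$$

where $m$ is even and $A>0$. The output weights and biases are frozen, and the $md$ input weights are trained. Neuron $j$ *fires* on $x$ if $\langle w_j,x\rangle>1$. We use the logistic loss $\ell(yh)=\log(1+e^{-yh})$.

## 3 Synthetic Setup

**Facts.** Fix an integer $r\ge1$. A fact $f\in[n]$ consists of a set $I_f$ of $r$ tokens and a value $y_f\in\{\pm1\}$. The sets are distinct, and the facts do not depend on the embeddings. The *key* of $f$ is

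$$
k_f=r^{-1/2}\sum_{i\in I_f}u_i .
$$

We write $\Delta$ for the largest number of other facts that share a token with a given fact, and call the keys *disjoint* if $\Delta=0$. Values in a vocabulary of size $N$ can be stored with $\lceil\log_2N\rceil$ copies of the network.

**Interference.** An *exposure* to $f$ at level $s$ is the pair $(x,y_f)$, where

$$
x=k_f+\zeta,\qquad \zeta\sim\mathcal N(0,sI_d/d),\tag{2}
$$

and $\zeta$ is drawn anew each time. This is the law obtained by adding $rs$ fresh random embeddings to the sum that defines $k_f$. Recall is tested at a level $s\ge1$. Training may take place at another level $s_0$, the main case being $s_0=s$.

**Conventions.** We assume that $n$ exceeds a constant depending on $r$. For a run of $T$ updates, $L$ is any number with $L\ge\log(nmdT)$. "With high probability" means with probability at least $1-e^{-L}$. The notation $\tilde O$ hides powers of $L$, which we do not optimize. When all sizes are polynomial in $n$, we can take $L=O(\log n)$.

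## 4 Limits of Memories in Superposition

In this section the keys are disjoint and the values are independent uniform signs. The proofs are in Appendix B.

### 4.1 Arbitrary memories

With clean keys, about one bit per fact is enough. Under interference, the memory must also keep enough of each key to recognize it.

**Theorem 1 (Cost of interference).** *A learner receives $B$ exposures to each fact at level $s_0$, grouped by fact, and outputs a string $W$ of $S$ bits. Suppose that some function of $(W,x)$ returns $y_f$ with probability at least $3/4$, where $f$ is uniform and $x$ is a new exposure to $f$ at level $s$. If $n\ge16$, then*

$$
S\ \ge\ \tfrac1{23}\,n\,(1+s)\,(1+s_0/B).
$$

The bound holds for every architecture and every algorithm. When $s_0=s$, it is of order $ns^2$ for a single exposure, and of order $ns$ for unlimited data.

### 4.2 Memories with fixed features

Many memories are linear in their trainable parameters. Examples are linear associative memories, MLPs with a frozen random first layer, and networks linearized at a random initialization. The functions they can represent lie in a linear space that is chosen before the keys are seen.

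Let $\mu$ be the law of an exposure to a uniform fact, given the keys and values. We measure recall by

$$
\operatorname{corr}(h)=\frac{\mathbb E_\mu[y\,h(x)]}{\sqrt{\mathbb E_\mu[h(x)^2]}} .
$$

The best square loss among multiples of $h$ is $1-\operatorname{corr}(h)^2$.

**Theorem 2 (Fixed features are inefficient).** *Let $\mathcal F$ be a linear space of dimension $P$, independent of the keys and values, whose elements are square integrable under $\mathcal N(0,(1+s)I_d/d)$. Put $L_P=\log(nP)$, define $\alpha$ by $d^\alpha=(1+s)/L_P$, and assume that $d\ge2$ and $0<\alpha\le1$. Then*

$$
\mathbb E\sup_{h\in\mathcal F\setminus\{0\}}\operatorname{corr}(h)\ \le\ 16\sqrt{\frac{L_P\,P^{1-\alpha}}{n}} .
$$

There is no restriction on the norm of the weights or on the amount of data. Up to logarithms, $P$ fixed features hold only $P^{1-\alpha}$ facts. Interference thus changes the *exponent* of their capacity, whereas in Theorem 1 it only contributes a factor.

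## 5 Learning Dynamics

We now show that gradient descent on (1) meets Theorem 1. For a firing rate $p$, let $b$ be defined by $\mathbb P(\mathcal N(0,1)>b)=p$. The values $y_f$ are arbitrary in this section. The proofs are in Appendix C.

### 5.1 Writing facts in one step

Take one exposure $x_f$ to each fact, at level $s_0$. Set $p=2L^4/m$ and $A=r/L^4$. Initialize independent pairs of neurons as

$$
w^0_{2j-1}=w^0_{2j}\sim\mathcal N\Big(0,\frac{I_d}{b^2(1+s_0)}\Big),
$$

so that $h=0$. Take one gradient step on $\frac1n\sum_f\ell(y_fh(x_f))$, with step size $\bar\eta=2n(1+1/r)/A$ and weight decay $1/\bar\eta$. Since $\ell'(0)=-1/2$, the new weights are

$$
w_j=\Big(1+\frac1r\Big)\,a_j\sum_{f:\ \langle w_j^0,x_f\rangle>1}y_f\,x_f .\tag{3}
$$

**Theorem 3 (One step builds a memory for sets).** *Assume that*

$$
s_0\ge L^3,\qquad d\ge L^{10}s_0s,\qquad m\ge L^{10}\Big(\frac{n\,s_0s}{d}+(\Delta+1)^2\Big).
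$$

*With high probability, the network (3) has the following property. For every fact $f$, a new exposure $x$ at level $s$ satisfies $h(x)=y_f+o(1)$ with probability at least $1-e^{-10L}$.*

Each neuron holds a sum of keys, and each key is held by a polylogarithmic number of neurons. The bias separates a full match, which has response $1+1/r$, from a partial match, which has response at most $1-1/r^2$.

When the first term of the width condition dominates, the network has $\tilde O(ns_0s)$ parameters. This matches Theorem 1 at $B=1$. If $s_0<L^3$, one can add noise to the training inputs, so clean keys give a memory of size $\tilde O(ns)$.

### 5.2 Cleaning them with SGD

When $s_0=s$, the weights (3) contain $s$ times more context than key. We now show that SGD removes this excess, without being told which inputs belong to the same fact.

Set $p=1/(ms^2)$ and $A=L^{-2}$. Draw the $w_j^0$ independently and uniformly from the sphere of radius $R=\sqrt{d/s}\,/\,b$. Cycle through the facts in a fixed order, with a new exposure $(x,y)$ at level $s$ at each step, and update

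$$
w_j\ \leftarrow\ w_j-L^6\,\nabla_{w_j}\ell(yh(x))-\lambda\,(w_j-w_j^0),\qquad (1-\lambda)^n=1-\frac1s.\tag{4}
$$

The hyperparameters are constant throughout the run. We write $h_t$ for the network after $t$ steps.

**Theorem 4 (SGD reaches the optimal size).** *Assume that the keys are disjoint and that*

$$
s\ge L^{20},\qquad d\ge L^{20}s^2,\qquad m\ge L^{20}n/\sqrt d .
$$

*Let $T_0=n\lceil L^2s^2\rceil$. With high probability, the following holds at every time $t\in[T_0,T]$ and for every fact $f$. A new exposure $x$ to $f$ satisfies*

$$
\log s-1\ \le\ y_f\,h_t(x)\ \le\ L^6
$$

*with probability at least $1-e^{-10L}$. In particular, for $s\le n$ and $d=\lceil L^{20}s^2\rceil$, a network with $md=\tilde O(ns)$ parameters learns all the facts.*

In higher dimension, the same parameter count is obtained by letting the network read only $\lceil L^{20}s^2\rceil$ coordinates, suitably rescaled. For smaller $s$, one can add noise to the inputs. In both theorems the weights can be rounded to $O(L)$ bits with a negligible change in the output, so Theorem 1 applies to these networks.

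**The life of a fact.** The proof identifies three stages.

1. *Waiting.* A fact usually fires no neuron, and so produces no gradient. This lasts for about $s^2$ exposures.
2. *Birth.* The context happens to push a neuron of the right sign over its threshold. The derivative of the loss is close to $-1/2$, and one update makes the fact recallable.
3. *Consolidation.* Decay erases this first update over about $s$ exposures. The loss compensates with updates that are about $s$ times smaller. Their keys add up, while their contexts average out.

Since waiting takes longer than consolidation, few of a neuron's facts are young at any time. At the optimal size, a neuron acquires about $s$ facts, nearly one at a time.

**Feature learning is necessary.** The networks of Theorems 3 and 4 have $\operatorname{corr}(h)\ge L^{-6}$ (Appendix C.3). Let $s=n^\beta$ with $0<\beta<1$, and take disjoint keys with random values.

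- For $d=\lceil L^{20}s^2\rceil$, SGD uses $n^{1+\beta+o(1)}$ parameters. Theorem 2 applies with $\alpha=1/2-o(1)$, so fixed features need $n^{2-o(1)}$ parameters for the same correlation.
- For $d=\lceil L^{13}s\rceil$ and $s_0=L^3$, one gradient step uses $n^{1+\beta+o(1)}$ parameters. Fixed features need $n^{\Omega(\log n/\log\log n)}$.

These gaps do not come from any structure shared between facts. They are also invisible in the norm of the update, since the proof of Theorem 4 gives $\|w_j-w_j^0\|\le L^{-3}\|w_j^0\|$ throughout training.

## 6 Discussion

We have shown how gradient descent can build a non-linear associative memory from inputs in superposition. The resulting neurons fire sparsely and each serves many unrelated facts. The size of the memory is optimal up to logarithms, both for one exposure and for many, and repetition improves capacity by a factor of about $s$.

The results have several limits. The distractors are Gaussian, only the input weights are trained, and the decay in (4) is toward the initialization. Theorem 4 and both lower bounds concern disjoint keys, and Theorem 3 loses efficiency when a token appears in very many facts. Theorem 2 bounds correlation, and does not bound classification error. Finally, SGD uses $\tilde O(s^2)$ exposures where Theorem 1 would allow $s$, and we do not know whether it can learn from noisy inputs when $s\gg\sqrt d$.

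## Appendix A. Random Vectors and Rare Firing

The letter $C$ denotes constants that depend only on $r$, and $o(1)$ refers to $L\to\infty$. An event is *unlikely* if its probability is at most $e^{-20L}$. Each proof in Appendix C discards at most $Ce^{2L}$ unlikely events, and we do so without further comment. We use three standard facts.

- **(A1) Inner products.** Let $X,Y\in\mathbb R^D$, with $D\ge L$, have i.i.d. centered jointly Gaussian coordinate pairs with standard deviations $\sigma_X,\sigma_Y$. By Bernstein's inequality, $|\langle X,Y\rangle-\mathbb E\langle X,Y\rangle|\le C\sigma_X\sigma_Y\sqrt{DL}$ outside an unlikely event.
- **(A2) Gaussian tails.** If $b\ge1$ and $p=\mathbb P(\mathcal N(0,1)>b)$, then $e^{-b^2/2}/(6b)\le p\le e^{-b^2/2}$. Moving the threshold by $o(1/b)$ multiplies $p$ by $1+o(1)$.
- **(A3) Freedman's inequality [16].** Suppose that martingale differences are bounded by $K$, and that their conditional variances sum to at most $V$. Outside an unlikely event, their sum is at most $C(\sqrt{VL}+KL)$ in absolute value. In particular, adapted variables in $[0,1]$ whose conditional means sum to at most $V$ have sum at most $C(V+L)$.

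In Theorems 3 and 4 we have $1\le b^2\le2L$. We will also need to know that rare firings seldom coincide.

**Lemma 5 (Joint firing).** *Let $Z_1,\dots,Z_q$ be jointly Gaussian standard normal variables, with pairwise correlations at most $\varepsilon\ge0$. Let $b\ge1$, $0\le b\delta\le1$ and $q\varepsilon b^2\le1$. Then*

$$
\mathbb P(Z_i>b-\delta\text{ for all }i)\le(Cbp)^q .
$$

*Proof.* On this event $\sum_iZ_i>q(b-\delta)$, and the sum has variance at most $q(1+q\varepsilon)$. The probability is therefore at most

$$
\exp\Big(-\frac{q(b-\delta)^2}{2(1+q\varepsilon)}\Big)\le\big(e^{3/2}e^{-b^2/2}\big)^q .
$$

We conclude by (A2). ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

We use the following inequality. Let $Z,Z'$ be independent standard Gaussian vectors, let $X=\rho Z+\sqrt{1-\rho^2}Z'$, and let $U\to Z\to X$ be a Markov chain. Then

$$
I(U;X)\le\rho^2I(U;Z).\tag{5}
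$$

This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup [5, Chapter 5], applied to the law of $Z$ given $U$.

Condition on any randomness of the learner and the predictor. Let $y=(y_f)_f$, let $Z_f$ be the mean of the $B$ training inputs of $f$, and let $X_f$ be a test input of $f$. The coordinates of $Z_f$ and $X_f$ form i.i.d. Gaussian pairs with squared correlation

$$
\rho^2=\frac1{(1+s)(1+s_0/B)} .
$$

The deviations of the training inputs from $Z_f$, and the data of the other facts, are independent of $(Z_f,X_f)$. Hence $W\to Z_f\to X_f$ is a Markov chain given $y$. Since the $Z_f$ are independent given $y$, inequality (5) gives

$$
\sum_fI(W;X_f\mid y)\le\rho^2\sum_fI(W;Z_f\mid y)\le\rho^2S\log2 .
$$

Let $\hat y(W,x)\in\{\pm1\}$ be the predictor. Let $\bar y(W)$ be its mean over an independent $x\sim\mathcal N(0,(1+s)I_d/d)$. Pinsker's inequality gives

$$
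\mathbb E\big[y_f\big(\hat y(W,X_f)-\bar y(W)\big)\big]\le\sqrt{2I(W;X_f\mid y)} .
$$

Moreover, $\frac1n\sum_f\mathbb E[y_f\bar y(W)]\le\mathbb E\big|\frac1n\sum_fy_f\big|\le n^{-1/2}$. Averaging over $f$ and using the assumed accuracy, we obtain

$$
\frac12\le\frac1{\sqrt n}+\sqrt{\frac{2\rho^2S\log2}{n}} .
$$

For $n\ge16$, this yields $S\ge n/(32\rho^2\log2)\ge n/(23\rho^2)$. ∎

### B.2 Proof of Theorem 2

We may assume that $n\ge256L_PP^{1-\alpha}$, since the claim is trivial otherwise. Let $\gamma=\mathcal N(0,(1+s)I_d/d)$, which is the law of an input averaged over its key. Norms of functions are taken under $\gamma$ unless indicated otherwise.

The difficulty is that $h$ is chosen after the keys, so its norm under $\mu$ could be far smaller than under $\gamma$. We exclude this after a small reweighting.

**Step 1: reweighting.** We construct $\omega:\mathbb R^d\to[0,1]$ such that

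$$
\gamma(\omega<1)\le\frac1n,\qquad \omega(x)h(x)^2\le nP\,\mathbb E_\gamma[\omega h^2]\quad\text{for all }x\text{ and }h\in\mathcal F.\tag{6}
$$

Let $\phi(x)\in\mathbb R^P$ list a basis of $\mathcal F$. For $\delta>0$, start from $\omega=1$ and iterate the map

$$
\omega\mapsto\min\Big\{1,\frac{nP}{\phi^\top M_\omega^{-1}\phi}\Big\},\qquad M_\omega=\delta I+\mathbb E_\gamma[\omega\phi\phi^\top].
$$

The map is increasing in $\omega$ and in $\delta$. The iterates therefore decrease to a fixed point $\omega_\delta$, which is increasing in $\delta$.

At the fixed point, $\omega_\delta\,\phi^\top M_{\omega_\delta}^{-1}\phi$ is at most $nP$, equals $nP$ wherever $\omega_\delta<1$, and has mean at most $P$. Hence $\gamma(\omega_\delta<1)\le1/n$. For $h=\theta^\top\phi$, Cauchy–Schwarz gives

$$
\omega_\delta h^2\le nP\big(\delta\|\theta\|^2+\mathbb E_\gamma[\omega_\delta h^2]\big).
$$

Letting $\delta$ decrease to zero proves (6).

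Let $\mathcal G=\{\sqrt\omega\,h:h\in\mathcal F\}$, and let $\psi=(\psi_i)_i$ list an orthonormal basis of $\mathcal G$. Define

$$
m_f=\mathbb E_\zeta\,\psi(k_f+\zeta),\qquad \Sigma_f=\mathbb E_\zeta\,(\psi\psi^\top)(k_f+\zeta).
$$

The matrices $\Sigma_f$ are independent and positive semidefinite, with mean $I$.

**Step 2: second moments.** After rescaling keys and inputs to standard Gaussians, averaging over $\zeta$ is the Gaussian noise operator $U_\rho$, with $\rho^2=1/(1+s)$. Write

$$
U_\rho=U_{\rho_2}U_{\rho_1},\qquad \rho_1^2=1/L_P,\qquad \rho_2^2=d^{-\alpha}.
$$

The operator $U_{\rho_2}^2$ has eigenvalues $d^{-\alpha q}$ for $q\ge0$, with multiplicities $\binom{d+q-1}{q}$. Their $1/\alpha$-th powers sum to $(1-1/d)^{-d}\le4$. By Hölder's inequality, the $P$ largest eigenvalues sum to at most $\Lambda:=4P^{1-\alpha}$. Consequently, every linear map $J:\mathcal G\to L^2$ satisfies

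$$
\sum_i\|U_{\rho_2}J\psi_i\|_2^2\le\Lambda\|J\|_{\rm op}^2.\tag{7}
$$

Taking $J=U_{\rho_1}$ gives $\mathbb E\|m_f\|^2\le\Lambda$.

Next fix a unit vector $\theta$, put $g=\theta^\top\psi$, and define $Jg'=U_{\rho_1}(gg')$. For $g'\in\mathcal G$ of unit norm, we have $\|gg'\|_1\le1$, and $\|gg'\|_\infty\le nP$ by (6). Nelson's hypercontractive inequality [25] states that $\|U_{\rho_1}F\|_2\le\|F\|_{1+\rho_1^2}$. It gives

$$
\|Jg'\|_2\le(nP)^{1/L_P}=e .
$$

Now (7) reads $\mathbb E\|\Sigma_f\theta\|^2\le e^2\Lambda$. Thus $\mathbb E\Sigma_f^2\preceq vI$, where $v=30P^{1-\alpha}$.

**Step 3: comparing the two norms.** For $t>0$, the inequality $e^{-z}\le1-z+z^2/2$ on $z\ge0$ gives $\mathbb Ee^{-t\Sigma_f}\preceq e^{-t+t^2v/2}I$. Applying the Golden–Thompson inequality $n$ times, as in [2], we get

$$
\mathbb E\operatorname{tr}e^{-t\sum_f\Sigma_f}\le Pe^{-nt+nt^2v/2}.
$$

Markov's inequality with $t=1/(2v)$ then gives

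$$
\mathbb P\Big(\lambda_{\min}\Big(\frac1n\sum_f\Sigma_f\Big)\le\frac12\Big)\le Pe^{-n/(8v)}\le\frac1n .
$$

Outside this event, every $h\in\mathcal F$ satisfies $\|\sqrt\omega h\|_2^2\le2\,\mathbb E_\mu[\omega h^2]\le2\,\mathbb E_\mu[h^2]$.

**Step 4: conclusion.** Write $h=\sqrt\omega h+(1-\sqrt\omega)h$ and apply Cauchy–Schwarz to each term. Outside the event of Step 3, simultaneously for all $h$,

$$
\operatorname{corr}(h)\le\sqrt2\,\Big\|\frac1n\sum_fy_fm_f\Big\|+\sqrt{\mu(\omega<1)} .
$$

The values are independent signs, so the first term has mean at most $\sqrt{2\Lambda/n}$. The second has mean at most $n^{-1/2}$, by (6). The exceptional event contributes at most $1/n$. The total is at most $5\sqrt{P^{1-\alpha}/n}$. ∎

## Appendix C. Proofs for the Learning Dynamics

### C.1 Proof of Theorem 3

Let $j\in[M]$, with $M=m/2$, index the pairs of neurons, and write $w_j^0$ for the common initial weight of pair $j$. Put $\eta=1+1/r$ and

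$$
D_{jf}=\mathbf 1\{\langle w_j^0,x_f\rangle>1\},\qquad V_j=\eta\sum_fD_{jf}\,y_f\,x_f .
$$

By (3), the trained network is

$$
h(x)=A\sum_j\sigma(\langle V_j,x\rangle),\qquad \sigma(z)=\operatorname{sign}(z)\,(|z|-1)_+ .
$$

We track the number of facts written in pair $j$, and the number of these that meet $I_f$:

$$
n_j=\sum_fD_{jf},\qquad \kappa_{jf}=\sum_{f':\,I_{f'}\cap I_f\ne\emptyset}D_{jf'} .
$$

The second sum includes $f'=f$.

**Step 1: where a fact is written.** By (A1), $\|x_f\|^2=(1+s_0)(1+O(\sqrt{L/d}))$, and distinct training inputs have cosine $O(L^{-3})$. Condition on these inputs. The rows of $D$ are then independent. By (A2), $\mathbb P(D_{jf}=1)=(1+o(1))p$. Since $Mp=L^4$, (A3) gives

$$
\sum_jD_{jf}=(1+o(1))L^4.\tag{8}
$$

Put $\theta=Cbp(\Delta+1)$. Lemma 5 and a union bound give $\mathbb P(\kappa_{jf}\ge q)\le\theta^q$ for $q\le\lceil20L\rceil$. The assumption on $m$ gives $M\theta^2\le C/L$. Hence, for all $j$ and $f$,

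$$
\kappa_{jf}\le CL,\qquad \#\{j:\kappa_{jf}\ge2\}\le CL.\tag{9}
$$

**Step 2: how many facts a neuron holds.** Condition instead on $w_j^0$ and on the embeddings. We have

$$
|\langle w_j^0,k_f\rangle|\le\frac{C}{bL},\qquad \|w_j^0\|^2\,\frac{s_0}d=\frac{1+O(L^{-3})}{b^2}.
$$

The variables $D_{jf}$ are now independent over $f$, and have means at most $2p$ by (A2). Thus $n_j\le C(np+L)$. The assumptions on $m$ and $d$ give

$$
n_js_0s/d\le CL^{-6}.\tag{10}
$$

**Step 3: cross-talk.** Define the ideal response

$$
\mu_{jf}=\eta\sum_{f'}D_{jf'}\,y_{f'}\,|I_f\cap I_{f'}|/r .
$$

Fix $j$ and let $e=w_j^0/\|w_j^0\|$. Condition on $w_j^0$, and on the components along $e$ of all embeddings and noise vectors. This determines row $j$ of $D$, and leaves the orthogonal components independent and Gaussian.

The projections $V_j^\perp$ and $k_f^\perp$ then have $d-1$ i.i.d. coordinate pairs, with covariance $\mu_{jf}/d$. The coordinates of $k_f^\perp$ have variance $1/d$. Those of $V_j^\perp$ have variance at most

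$$
\eta^2n_j\big(\max_f\kappa_{jf}+s_0\big)/d\le Cn_js_0/d .
$$

By (A1), (9) and (10), we get $\langle V_j^\perp,k_f^\perp\rangle=\mu_{jf}+o(1)$ and $\|V_j^\perp\|^2\le Cn_js_0$.

Along $e$, we have $|\langle k_f,e\rangle|\le C\sqrt{L/d}$ and $|\langle x_f,e\rangle|\le C\sqrt{Ls_0/d}$ for every $f$. So $|\langle V_j,e\rangle|\le Cn_j\sqrt{Ls_0/d}$. Using (10) again, we obtain

$$
\langle V_j,k_f\rangle=\mu_{jf}+o(1),\qquad \|V_j\|^2s/d\le CL^{-6}.
$$

For a new exposure $x=k_f+\zeta$, it follows that $\langle V_j,x\rangle=\mu_{jf}+o(1)$ for all $j$, with probability at least $1-e^{-10L}$.

**Step 4: recall.** There are three kinds of pairs.

- If $D_{jf}=1$ and $\kappa_{jf}=1$, then $\mu_{jf}=\eta y_f$, and the pair contributes $y_f/r+o(1)$. By (8) and (9), there are $(1+o(1))L^4$ such pairs.
- If $D_{jf}=0$ and $\kappa_{jf}\le1$, then $|\mu_{jf}|\le\eta(1-1/r)=1-1/r^2$, and the pair contributes zero.
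- The pairs with $\kappa_{jf}\ge2$ contribute at most $CL^2$ in total, by (9).

Since $A=r/L^4$, we conclude that $h(x)=y_f+o(1)$. ∎

### C.2 Proof of Theorem 4

Put $\eta=L^6A=L^4$, $Q=\lceil20L\rceil$ and $\nu=1+n/m$. The assumptions imply

$$
\nu/\sqrt d\le2L^{-20},\qquad s^2/d\le L^{-20},\qquad \nu s/d\le2L^{-30}.\tag{11}
$$

By (A1), the vectors $k_f$ and $w_j^0/R$ are orthonormal up to an error of $C\sqrt{L/d}$ in each inner product. We condition on them, so that only the contexts remain random.

**Decomposing the weights.** At step $t=0,1,\dots$, the input is $x_t=k_{f_t}+\zeta_t$. Define

$$
z_{j,t}=\langle w_j,x_t\rangle-1,\qquad g_t=\frac1{1+e^{y_{f_t}h_t(x_t)}},\qquad \beta_{j,t}=\eta\,g_t\,\mathbf 1\{z_{j,t}>0\}.
$$

For a given time $t$, write $\pi_\tau=(1-\lambda)^{t-1-\tau}$ for $\tau<t$. These weights sum to at most $s$ over the exposures to one fact, and to at most $ns$ in total. Unrolling (4) gives

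$$
w_j=w_j^0+a_j\sum_fy_f\,c_{jf}\,k_f+\xi_j ,
$$

where

$$
c_{jf}=\sum_{\tau<t:\,f_\tau=f}\pi_\tau\beta_{j,\tau},\qquad \xi_j=a_j\sum_{\tau<t}\pi_\tau\,y_{f_\tau}\beta_{j,\tau}\,\zeta_\tau .
$$

Thus $c_{jf}\ge0$ is the strength with which fact $f$ is written in neuron $j$, and $\xi_j$ is the stored context.

A fact $f$ is *born* at its first exposure on which a neuron with $a_j=y_f$ fires. The neurons of that sign which fire at this step become its *owners*, and $q_f$ is their number. A firing is *accidental* if the neuron does not yet own the fact being presented.

We call a state *regular* if the following conditions hold for all $j$ and $f$.

- **(R1)** $\|w_j-w_j^0\|\le L^{-3}R$.
- **(R2)** $|\langle w_j,k_f\rangle-a_jy_fc_{jf}|\le L^{-2}$.
- **(R3)** $c_{jf}\le L^6$. If $a_j=y_f$ and $j$ does not own $f$, then $c_{jf}\le L^{-2}$.
- **(R4)** If $f$ is born, then $q_f\le Q$, its owners have a common coefficient $c_f$, and $u_f:=Aq_fc_f\ge\log s$.
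- **(R5)** Each neuron owns at most $L^3\nu$ facts.

We set $u_f=0$ before birth. The initial state is regular, because $|\langle w_j^0,k_f\rangle|\le C\sqrt{L/s}\le L^{-3}$. We first describe one exposure from a regular state, and then show that regularity persists.

**Step 1: one exposure.** Present $k_f+\zeta$ to a regular state. By (R1), the variables $\langle w_j,\zeta\rangle$ have standard deviations $(1+O(L^{-3}))/b$ and correlations $O(L^{-3})$.

If $j$ does not own $f$, then $\langle w_j,k_f\rangle\le2L^{-2}$, by (R2) and (R3). By (A2), it fires with probability at most $2p$, and the density of $z_j$ at zero is at most $CLp$. If $f$ is unborn and $a_j=y_f$, then $c_{jf}=0$, and $j$ fires with probability at least $p/2$.

By Lemma 5, any $q\le Q$ given non-owners all fire with probability at most $(Cbp)^q$. Since $mp=s^{-2}$, it is unlikely that $Q$ accidental firings occur at once. By Bonferroni's inequality, an unborn fact is born with probability at least

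$$
\frac m2\cdot\frac p2-m^2(Cbp)^2\ge\frac1{8s^2}.\tag{12}
$$

Call $\zeta$ *typical* if there are fewer than $Q$ accidental firings, $\|\zeta\|^2\le2s$, and, for all $j$ and $f'$,

$$
|\langle w_j,\zeta\rangle|\le C\sqrt L,\qquad |\langle\xi_j,\zeta\rangle|\le C\|\xi_j\|\sqrt{Ls/d},\qquad |\langle k_{f'},\zeta\rangle|\le C\sqrt{Ls/d}.
$$

This fails with probability at most $Ce^{-19L}$.

Suppose that $\zeta$ is typical. By (R4), an owner has $c_f\ge1/(AQ)\ge L/21$, so it fires, with $z_j=c_f+O(\sqrt L)$. Every accidental firing has $z_j\le C\sqrt L$. Therefore

$$
y_fh(k_f+\zeta)=u_f+O(AQ\sqrt L)=u_f+o(1).\tag{13}
$$

In particular,

$$
g=\tfrac12+o(1)\ \text{ if $f$ is unborn},\qquad \tfrac12e^{-u_f}\le g\le\tfrac2s\ \text{ if $f$ is born}.\tag{14}
$$

**Stopping.** Stop the process at time $T$, at the first irregular state, or just after the first atypical input, whichever comes first. The last case has probability at most $CTe^{-19L}$, and we discard it.

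Below, (A3) is applied to the stopped process, for each fixed $j$, $f$ and $t$. The resulting bounds hold at all times up to and including the stopping time. We will deduce that the state is regular at all these times, so the process stops only at $T$.

**Step 2: counting firings, and (R5).** An accidental firing of neuron $j$ has conditional probability at most $2p$. By (A3):

- the weights $\pi_\tau$ of its accidental firings on a given fact sum to at most $C(ps+L)\le CL$;
- the weights of all its accidental firings sum to at most $C(pns+L)\le CL(1+\nu/s)$;
- it has at most $C(pT_0+L)\le CL^2\nu$ accidental firings before time $T_0$.

By (12), the probability of reaching $T_0$ with an unborn fact is at most $ne^{-L^2/8}$, and we discard this event. Every ownership then begins with an accidental firing before $T_0$. This proves (R5).

By (14), an exposure to an owned fact has $\beta_{j,\tau}\le2\eta/s$. Any other firing has $\beta_{j,\tau}\le\eta$. The counts above therefore give

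$$
\sum_fc_{jf}=\sum_\tau\pi_\tau\beta_{j,\tau}\le CL^7\nu,\qquad \sum_\tau\pi_\tau\beta_{j,\tau}^2\le CL^{11}(1+\nu/s).\tag{15}
$$

The factor $1/s$ in the second bound is the gain from consolidation.

**Step 3: facts are not forgotten, (R3) and (R4).** A non-owner has $c_{jf}\le CL\eta\le L^6$. If in addition $a_j=y_f$, then all its firings on $f$ came after the birth of $f$, so $c_{jf}\le CL\eta/s\le L^{-2}$.

Owners have coefficient zero before birth, and receive identical updates from then on. They therefore share a coefficient, and $c_f\le\eta+s\cdot2\eta/s=3\eta$. Typicality at birth gives $q_f\le Q$.

It remains to bound $u_f$ from below. It decreases between exposures, so we only need its value just before each of them. Put $H=Aq_f\eta\ge L^2$. Two consecutive such values $u,u'$ satisfy

$$
u'\ge(1-1/s)(u+Hg).
$$

Recall that $\log s\le L$. There are three cases.

- At birth, $Hg\ge L^2/3$, so $u'\ge\log s$.
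- If $u\ge\log s+1$, then $u'\ge(1-1/s)(\log s+1)\ge\log s$.
- If $\log s\le u<\log s+1$, then (14) gives $Hg\ge L^2/(2es)\ge2u/s$. Hence $u'\ge(1-1/s)(1+2/s)u\ge u$.

This proves (R3) and (R4).

**Step 4: the weights stay close to their initialization, (R1).** By (11) and (15),

$$
C\sqrt{L/d}\,\sum_fc_{jf}\le L^{-3}.\tag{16}
$$

Together with (R3) and the near-orthonormality of the keys, this gives

$$
\Big\|\sum_fy_fc_{jf}k_f\Big\|^2\le\sum_fc_{jf}^2+L^{-3}\sum_fc_{jf}\le CL^{13}\nu .
$$

For the stored context, typicality gives

$$
\|\xi_j(t+1)\|^2\le(1-\lambda)\|\xi_j(t)\|^2+C\beta_{j,t}\|\xi_j(t)\|\sqrt{Ls/d}+2s\beta_{j,t}^2 .
$$

Let $\xi^*$ be the largest value of $\|\xi_j\|$ up to the stopping time. Unrolling this inequality and using (15), we get

$$
(\xi^*)^2\le C\xi^*L^7\nu\sqrt{Ls/d}+CL^{11}(s+\nu).
$$

Hence $(\xi^*)^2\le CL^{15}\nu^2s/d+CL^{11}(s+\nu)$. By (11), the keys and the context together satisfy

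$$
\frac sd\,\|w_j-w_j^0\|^2\le CL^{-9}.
$$

Since $(s/d)R^2=b^{-2}\ge1/(2L)$, this proves (R1).

**Step 5: the stored context does not imitate a key, (R2).** The initialization contributes at most $L^{-3}$ to the error in (R2). So does the cross-talk between keys, by (16). It remains to control

$$
\langle\xi_j,k_f\rangle=a_j\sum_\tau\pi_\tau\,y_{f_\tau}Y_\tau,\qquad Y_\tau=\beta_{j,\tau}\langle\zeta_\tau,k_f\rangle .
$$

The variables $Y_\tau$ are not centered, because the size of an update depends on its context. We bound their conditional means first.

Let $\rho_\tau=1/s$ if $j$ owns $f_\tau$ at step $\tau$, and let $\rho_\tau=p$ otherwise. Then $\rho_\tau\ge e^{-L}$, and (R5) gives

$$
\sum_\tau\pi_\tau\rho_\tau\le L^3\nu+pns\le2L^3\nu.\tag{17}
$$

Condition on the past, and view $g=g_\tau$ as a Lipschitz function of $\zeta_\tau$. Let $\varphi_j$ be the density of $z_j=z_{j,\tau}$. Gaussian integration by parts in the direction $k_f$ gives

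$$
\mathbb EY_\tau=\eta\,\frac sd\Big(\mathbb E\big[\mathbf 1\{z_j>0\}\,\partial_{k_f}g\big]+\langle w_j,k_f\rangle\,\varphi_j(0)\,\mathbb E[g\mid z_j=0]\Big).\tag{18}
$$

By (R2) and (R3), $|\langle w_i,k_f\rangle|\le2L^6$ for every neuron $i$. Hence

$$
|\partial_{k_f}g|\le2L^6A\,g\cdot\#\{i:z_i>0\}.
$$

This is at most $CL^5g$ on typical inputs, and at most $2mL^4$ on all inputs. Step 1 gives

$$
\mathbb E\big[g\,\mathbf 1\{z_j>0,\ \zeta_\tau\text{ typical}\}\big]\le2\rho_\tau .
$$

Atypical inputs have probability at most $Ce^{-19L}$, so the first term in the brackets of (18) is at most $CL^5\rho_\tau$ in absolute value.

For the second term, we have $\varphi_j(0)\le CL\rho_\tau$. For a non-owner, this was shown in Step 1. For an owner, $z_j$ has mean at least $L/22$ and standard deviation $(1+o(1))/b$, so $\varphi_j(0)\le e^{-L^2/C}$. Altogether,

$$
|\mathbb EY_\tau|\le CL^{11}(s/d)\rho_\tau .
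$$

Let $Y'_\tau=Y_\tau\mathbf 1\{\zeta_\tau\text{ typical}\}$. By Cauchy–Schwarz,

$$
|\mathbb EY_\tau-\mathbb EY'_\tau|\le C\eta\sqrt{s/d}\,e^{-9L}\le(s/d)\rho_\tau .
$$

We therefore have, conditionally on the past,

$$
|\mathbb EY'_\tau|\le CL^{11}\frac sd\rho_\tau,\qquad \mathbb E(Y'_\tau)^2\le CL^9\frac sd\rho_\tau,\qquad |Y'_\tau|\le CL^4\sqrt{Ls/d}.
$$

On the event that we kept, $Y'_\tau=Y_\tau$ before the stopping time. Combining (A3), (17) and (11), we obtain

$$
|\langle\xi_j,k_f\rangle|\le CL^{14}\frac{\nu s}d+C\sqrt{L^{13}\frac{\nu s}d}+CL^5\sqrt{\frac{Ls}d}\le L^{-3}.
$$

The total error in (R2) is at most $3L^{-3}\le L^{-2}$, as required.

**Conclusion.** With high probability, the state is regular at every time $t\le T$, and every fact is born by time $T_0$. From then on, $\log s\le u_f\le3AQ\eta\le CL^3$ for every $f$. Applying (13) to a new exposure proves the theorem. ∎

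### C.3 Correlation of the trained networks

In both theorems, $y_fh(x)$ lies in the stated range except on an event of probability at most $e^{-10L}$. On an exposure to any fact, each pre-activation is Gaussian, with mean $O(L^6)$ and variance $O(1)$. Thus $\mathbb E_\mu[h^4]\le C(mL^6)^4$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to both $\mathbb E_\mu[yh]$ and $\mathbb E_\mu[h^2]$. Hence $\operatorname{corr}(h)=1-o(1)$ in Theorem 3, and $\operatorname{corr}(h)\ge L^{-6}$ in Theorem 4.
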